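# A phase transition in resampling the mean of high dimensional M-dependent Gaussian observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent replicates of the centered sample mean can be generated from $n$ dependent observations in dimension $p$. The observations form a stationary $M$-dependent Gaussian process whose spectral matrix is unknown, with eigenvalues between two known positive constants. Accuracy is measured in total variation, and all randomized and nonlinear procedures are allowed. Let $m=n/M$ be large and fix $\varepsilon>0$. The largest number of replicates has order $m$ when $p\le c\,m/\log m$, and order $\max\{m^{1/2},(m^4/p)^{1/5}\}$ when $p\ge m^{1+\varepsilon}$. Its exponent therefore jumps from $1$ to $3/5$ as $\log p/\log m$ passes one. In both ranges, the reciprocal is the minimax mean squared error of a bootstrap over all rejection regions, up to a factor $(\log m)^{1/5}$ in the second range. The window between the two ranges is left open.

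*Keywords:* high dimension, dependent data, mean vector testing, bootstrap, comparison of experiments.

## 1. Introduction

Imaging, genomics and finance produce long vectors recorded at successive time points. The dimension is often larger than the sample size, and neighboring vectors are correlated. Let $X_1,\dots,X_n$ be such vectors, with mean $\mu\in\mathbb R^p$, and consider testing
$$H_0:\mu=0\qquad\text{versus}\qquad H_A:\mu\ne0. \tag{1}$$
For independent observations there are many tests, including those of Bai and Saranadasa [3] and Chen and Qin [8]. Their critical values are wrong under serial dependence.

Ayyala, Park and Roy [2] recalibrated the Euclidean norm of the sample mean for $M$-dependent Gaussian processes with $p=O(n)$ and $M=O(n^{1/8})$. Corrected proofs appear in [9]. Later work treats quadratic statistics [15, 22, 24] and the maximum statistic [23] under more general dependence and without normality. Each of these results concerns a particular statistic. Block bootstrap methods [17, 20] can be applied to any statistic, but they carry a bias that accumulates over the coordinates. Finite sample tests for moving averages have been obtained by sample splitting [12].

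Behind this literature lies a general question. How many independent observations is a dependent sample worth, if inference is to be based on its mean? If we can generate $N$ independent copies of the centered sample mean, then every procedure for $N+1$ independent normal vectors becomes available.

The natural guess is that $N$ has order $m=n/M$. For the Gaussian model of [2], with known two-sided bounds on the spectrum, we prove that this is correct when $p\le c\,m/\log m$ and false when $p\ge m^{1+\varepsilon}$. In the first range the order $m$ is attained by a nonlinear procedure. In the second range no procedure improves on tapered blocks by more than a constant factor. This remains true when the process is known to lie in an arbitrarily small fixed neighborhood of white noise. We also determine the best accuracy of a bootstrap that must serve all statistics, up to a logarithmic factor.

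The closest earlier problem is sample amplification [1], which uses the same total variation criterion for independent data. Our nonlinear procedure converts a normal sample into an observation of its covariance matrix in Gaussian white noise. A Wishart matrix with $K$ degrees of freedom is itself close to Gaussian only when $p^3=o(K)$ [7, 16], whereas our conversion works for $p\le cK/\log K$. Conversions for spiked covariance matrices are given in [6]. Our basic simulation step comes from the comparison of linear normal experiments [14]. The lower bound combines the Stein–Haff identity [13] with cancellation of low degree polynomials, a device familiar from functional estimation [18].

Section 2 states the model and constructs the replicates. Section 3 gives the optimal rates and the resulting tests. Section 4 treats two samples, and Section 5 concludes. The longer proofs are in the Appendix.

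## 2. One sample case

Let $\{X_t\}$ be a stationary Gaussian process in $\mathbb R^p$ with mean $\mu$. Suppose that $\Gamma(h)=\operatorname{Cov}(X_t,X_{t+h})$ vanishes for $|h|>M$, where $M\ge1$. Put
$$m=\frac nM,\qquad F(\lambda)=\sum_{|h|\le M}\Gamma(h)e^{-ih\lambda},\qquad \Omega_n=n\operatorname{Cov}(\overline X_n)=\sum_{|h|\le M}\Big(1-\frac{|h|}n\Big)\Gamma(h).$$
Fix $\kappa\in(0,1)$. Let $\mathcal P$ be the class of these processes, with $\mu$ arbitrary, for which
$$\kappa I\preceq F(\lambda)\preceq I\quad\text{for all }\lambda. \tag{2}$$
Any other pair of known bounds reduces to (2) by rescaling. No sparsity or separability is assumed.

Let $Z_0=\sqrt n(\overline X_n-\mu)$, and let $Q=\mathcal N(0,\Omega_n)$ be its law. A *procedure* is a measurable, possibly randomized, function of the data. It may depend on $n,M,p,\kappa$, but not on $\mu$ or $\Gamma$. If it returns vectors $Z_1,\dots,Z_N$, its *error* is
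$$\sup_{\mathcal P}\ d_{TV}\big(\mathcal L(Z_0,Z_1,\dots,Z_N),\,Q^{\otimes(N+1)}\big).$$
For fixed $\delta\in(0,1/2)$, let $N^*$ be the largest $N$ for which some procedure has error at most $\delta$.

A scaled Helmert transformation of $(\sqrt n\,\overline X_n,Z_1,\dots,Z_N)$ gives, up to the same error, $N+1$ independent $\mathcal N(\mu,(N+1)\Omega_n/n)$ vectors whose average is $\overline X_n$. In this sense $N^*+1$ is an effective sample size.

A *bootstrap* is a procedure that returns a probability measure $\widehat Q$ on $\mathbb R^p$. The minimax bootstrap risk is
$$R^*=\inf_{\widehat Q}\ \sup_{\mathcal P}\ \sup_{A\text{ Borel}}\ E\{\widehat Q(A)-Q(A)\}^2 .$$
The same $\widehat Q$ must serve every rejection region $A$, and the supremum over $A$ is outside the expectation.

We begin with a linear construction of the weighted batch means type [5, 20]. Let $B_j=X_{jM+1}+\dots+X_{(j+1)M}$ for $j\ge0$. Take integers $\ell\ge3$ and $N\ge1$ with $2N\ell\le m-1$, and a unit vector $b\in\mathbb R^{\ell-1}$. Define
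$$U_i=\frac1{\sqrt M}\sum_{j=1}^{\ell-1}b_jB_{(i-1)\ell+j},\qquad Z_k=\frac{U_{2k}-U_{2k-1}}{\sqrt2},\qquad \rho=\sum_jb_jb_{j+1}. \tag{3}$$

**Lemma 2.1.** *The vectors $\overline X_n,Z_1,\dots,Z_N$ are independent, and $Z_k\sim\mathcal N(0,V_\rho)$, where*
$$V_\rho=\rho F(0)+(1-\rho)\Omega_M .$$
*Different $Z_k$ may use different vectors $b$. Moreover $\Omega_n=V_{1-1/m}$, and every $\rho\in[0,\cos(\pi/\ell)]$ is attained by some $b$.*

**Proof.** Consecutive windows are separated by $M$ unused observations, so the $U_i$ are independent. The weights of $U_i$ have autocorrelation $\rho+(1-\rho)(1-|h|/M)$ at lag $|h|\le M$. This gives $V_\rho$, and it equals $1-|h|/n$ when $\rho=1-1/m$.

No window uses the first or last $M$ observations. Hence $\operatorname{Cov}(\overline X_n,U_i)$ is $F(0)/n$ times the sum of the weights. This covariance and the mean of $U_i$ both cancel in $Z_k$.

Finally, $b_j\propto\sin(\pi j/\ell)$ gives $\rho=\cos(\pi/\ell)$, and a coordinate vector gives $\rho=0$. The intermediate values follow by continuity. ∎

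The matrix $\Omega_M$ is a Fejér average of $F$. Thus (2) gives, for $\rho,\rho'\in[0,1]$,
$$\kappa I\preceq V_\rho\preceq I,\qquad \|V_\rho-V_{\rho'}\|\le|\rho-\rho'|, \tag{4}$$
where $\|\cdot\|$ is the operator norm.

**Proposition 2.1.** *Let $1\le N\le m/8$. Use (3) with $\ell=\lfloor(m-1)/(2N)\rfloor$ and $\rho=\min\{\cos(\pi/\ell),1-1/m\}$. In every dimension the error is at most $74\kappa^{-1}(pN^5/m^4)^{1/2}$, and*
$$d_{TV}(\mathcal L(Z_1),Q)\le74\kappa^{-1}\sqrt p\,N^2/m^2.$$
*Both distances are zero if $N\le\sqrt m/7$.*

**Proof.** We have $\ell\ge3$ and $\ell\ge m/(\pi N)$, so $1-\cos(\pi/\ell)\le49N^2/m^2$. If $49N^2\le m$, then $V_\rho=\Omega_n$. Otherwise apply (4) and the Gaussian bound (F2) of the Appendix. ∎

The bias of short windows could be removed by extrapolating in $\rho$, since
$$\Omega_n=(2-2/m)V_{1/2}-(1-2/m)V_0. \tag{5}$$
However, (5) subtracts one covariance matrix from another, which cannot be done by adding independent vectors. The next theorem carries out the subtraction by a nonlinear method.

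**Theorem 2.1.** *There are constants $c_0>0$ and $m_0$, depending only on $\kappa$, with the following property. If $m\ge m_0$ and $p\le c_0m/\log m$, then some procedure produces $\lfloor c_0m\rfloor$ replicates with error at most $1/m$.*

**Proof.** Given in Appendix A.1. ∎

The procedure uses a regression to multiply by an unknown matrix, at the price of Gaussian noise. Repeating this step evaluates power series in that matrix. A second power series pads the accumulated noise until its covariance is a known multiple of the identity.

## 3. Asymptotic properties of resampling procedures

Define
$$\nu=\max\big\{m^{1/2},\ (m^4/p)^{1/5}\big\}.$$
Fix $\varepsilon>0$. In the next two theorems, the positive constants $c,C,m_0$ depend only on $\kappa,\delta,\varepsilon$. The statements hold for all $n$ and $M$ with $m\ge m_0$.

**Theorem 3.1.** *Over the class $\mathcal P$, the bounds $c\nu\le N^*\le Cm$ hold in every dimension. Moreover:*

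1. *If $p\le c_0m/\log m$, then $cm\le N^*\le Cm$.*
2. *If $p\ge m^{1+\varepsilon}$, then $c\nu\le N^*\le C\nu$.*

**Proof.** Given in Appendix A.3. ∎

Joint closeness in total variation is a strong requirement. The transition persists when each probability only has to be estimated separately.

**Theorem 3.2.** *Over the class $\mathcal P$, the bounds $c/m\le R^*\le C/\nu$ hold in every dimension. Moreover:*

1. *If $p\le c_0m/\log m$, then $c/m\le R^*\le C/m$.*
2. *If $p\ge m^{1+\varepsilon}$, then*
$$c\min\Big\{m^{-1/2},\Big(\frac p{m^4\log m}\Big)^{1/5}\Big\}\le R^*\le C\min\Big\{m^{-1/2},\Big(\frac p{m^4}\Big)^{1/5}\Big\}.$$

**Proof.** Given in Appendix A.4. ∎

**Corollary 3.1.** *Suppose that $m\to\infty$ and $\log p/\log m\to\beta\neq1$. Then $N^*=m^{\gamma+o(1)}$ and $R^*=m^{-\gamma+o(1)}$, where*
$$\gamma=\begin{cases}1,&\beta<1,\\ (4-\beta)/5,&1<\beta\le3/2,\\ 1/2,&\beta\ge3/2.\end{cases}$$

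**Proof.** Substitute into Theorems 3.1 and 3.2. ∎

At the edge of the regime of [2], where $p\asymp n$ and $M\asymp n^{1/8}$, the sample contains about $n^{7/8}$ independent blocks. Theorem 3.1 shows that $N^*$ has order only $n^{1/2}$.

The idea of the impossibility results is as follows. We rotate at random a process with several groups of nearly white coordinates. A signed combination of the groups extrapolates to a spectral density that vanishes at frequency zero. The corresponding quadratic form has expectation almost zero under $Q$. When $p\ge m^{1+\varepsilon}$, its posterior mean is almost positive semidefinite and has few small eigenvalues. Replicates that spread over many directions must therefore make this form too large.

**Rejection rule and power**

For any measurable statistic $T$, reject (1) when
$$\widehat\pi=\frac{1+\#\{k\ge1:T(Z_k)\ge T(\sqrt n\,\overline X_n)\}}{N+1}\le\alpha.$$
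If the replicates have error $\delta'$, exchangeability bounds the size by $\alpha+\delta'$. Let $\pi_0$ be the p-value computed with $\Omega_n$ known. For exact replicates the count is conditionally binomial with parameters $N$ and $\pi_0$. Hence, for every $\mu$,
$$E(\widehat\pi-\pi_0)^2\le (N+1)^{-1}+\delta'.$$

Under the conditions of Theorem 2.1, Hotelling's test is also available. With $S=N^{-1}\sum_{k=1}^NZ_kZ_k'$, the statistic
$$\frac{N-p+1}{Np}\,n\overline X_n'S^{-1}\overline X_n$$
is within $1/m$ in total variation of the $F_{p,N-p+1}$ law with noncentrality $n\mu'\Omega_n^{-1}\mu$.

## 4. Two sample case

Consider two independent series with lengths $n_1,n_2$ and orders $M_1,M_2$. Each satisfies (2), and their autocovariances may differ. Put $m=\min_i n_i/M_i$. Define $N^*$ and $R^*$ as before, with
$$Z_0=\overline X^{(1)}-\overline X^{(2)}-(\mu^{(1)}-\mu^{(2)}),\qquad Q=\mathcal N\big(0,\ \Omega^{(1)}_{n_1}/n_1+\Omega^{(2)}_{n_2}/n_2\big).$$

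**Theorem 4.1.** *The lower bounds on $N^*$ and the upper bounds on $R^*$ in Theorems 3.1 and 3.2 hold for two samples. If $n_1=n_2$ and $M_1=M_2$, the reverse bounds hold as well.*

**Proof.** Generate the same number of replicates from each series. Pair them as $Z_k=Z_k^{(1)}/\sqrt{n_1}-Z_k^{(2)}/\sqrt{n_2}$, following Scheffé's treatment of the Behrens–Fisher problem [21]. The joint and marginal total variation errors are at most the sums of the one sample errors, so the same constructions apply.

For the reverse bounds, give both series the same law. Then $Q$ is a known rescaling of $\mathcal N(0,\Omega_n)$. The impossibility proofs in the Appendix allow the procedure to observe a second independent copy of the series, so they cover this case. ∎

## 5. Conclusion

For $M$-dependent Gaussian data satisfying (2), the cost of dependence changes abruptly when the dimension passes $n/M$. Below that point, a constant fraction of the blocks can be converted into replicates of the mean. Above it, tapered blocks are optimal in order.

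The window $c_0m/\log m<p<m^{1+\varepsilon}$ is not resolved, and we do not know whether the logarithm in Theorem 3.2 is needed. The impossibility results concern resampling schemes that serve all statistics. A calibration designed for one statistic may be more accurate. The constants have not been optimized, and we make no claim about small samples.

## Appendix

We write $\|\cdot\|_F$ for the Frobenius norm. A *standard* matrix has independent $\mathcal N(0,1)$ entries. Constants $c,C$ may change from line to line, and $m$ is taken sufficiently large. We use four published facts.

**(F1)** [10] For $a\le b$, all singular values of a standard $a\times b$ matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.

**(F2)** [11] For positive definite $\Sigma$,
$$d_{TV}\big(\mathcal N(a,\Sigma),\mathcal N(a_1,\Sigma_1)\big)\le\tfrac12|\Sigma^{-1/2}(a-a_1)|+\tfrac32\|\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}-I\|_F.$$

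**(F3)** [4, 19] With the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$. Suppose a probability measure has density proportional to $e^{-H}$ and $\mathrm{Ric}+\mathrm{Hess}\,H\ge a>0$. Then every $L$-Lipschitz function $f$ satisfies $P(|f-Ef|>t)\le2e^{-at^2/(2L^2)}$.

**(F4)** [13] If $S$ is a $d\times d$ Wishart matrix with identity scale and $q>d+3$ degrees of freedom, then
$$ES^{-1}=\frac{I}{q-d-1},\qquad ES^{-2}=\frac{(q-1)I}{(q-d)(q-d-1)(q-d-3)}.$$

### A.1. Proof of Theorem 2.1

Let $D$ and $S\succeq0$ be $p\times p$ matrices, possibly unknown. A *multiplier for $(D,S)$ with budget $t$* is a procedure that can be used once. Its input is a matrix $Y$ with $\|Y\|^2\le t$, independent of the multiplier's own data. It returns $DY+S^{1/2}G$, where $G$ is standard and independent of everything generated earlier.

**Lemma A.1.**

(a) *A sample of $K\ge16p$ independent $\mathcal N(0,A)$ vectors gives a multiplier for $(D,D)$, where $D=A(I+A)^{-1}$. It accepts $p\times p$ inputs, has budget $K/4$, and fails with probability at most $2e^{-K/32}$.*

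(b) *An observation $D+t^{-1/2}G_0$, with $G_0$ standard, gives a multiplier for $(D,I)$ with budget $t$. It accepts inputs with any number of columns.*

**Proof.** (a) Arrange the sample in a $p\times K$ matrix $X$, and add an independent standard matrix to obtain $W$. Gaussian regression gives $X=DW+D^{1/2}G_0$, where $G_0$ is standard and independent of $W$. The columns of $W$ have covariance $A+I\succeq I$. By (F1), $WW'\succeq(K/4)I$ except with the stated probability.

On this event, choose a $K\times p$ matrix $U_0$ with orthonormal columns in the kernel of $W$. Set
$$U=W'(WW')^{-1}Y+U_0\{I-Y'(WW')^{-1}Y\}^{1/2}.$$
Then $U'U=I$ and $WU=Y$. Hence $XU=DY+D^{1/2}G_0U$. Given $W$ and the past, $G_0U$ is standard.

(b) Return $(D+t^{-1/2}G_0)Y+G_1(I-Y'Y/t)^{1/2}$, where $G_1$ is a fresh standard matrix. ∎

**Lemma A.2.** *Fix $\rho_0\in(0,1)$ and a function $g$, holomorphic in the unit disc, with real Taylor coefficients. There are constants $c,C,t_0$, depending only on $\rho_0$ and $g$, such that the following holds when $t\ge t_0$ and $p\le ct/\log t$.*

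*Let $D$ be symmetric with $\|D\|\le\rho_0$. Suppose that we observe either*

(a) *$\lceil13t\rceil$ independent $\mathcal N(0,A)$ vectors, where $D=A(I+A)^{-1}$, or*

(b) *$D+(3t)^{-1/2}G_0$, with $G_0$ standard.*

*Then, without knowing $D$, we can simulate $g(D)+\sigma G$ within $t^{-2}$ in total variation. Here $G$ is standard and $\sigma^2=C/t$ is known.*

**Proof.** *Budgets.* Choose $r\in(\rho_0,1)$, and put
$$\theta=\rho_0/r,\qquad D_1=D/r,\qquad w_k=(k+1)^{-2}.$$
Write $g(rz)=\sum g_kz^k$. Its radius of convergence exceeds one, so we can choose $B$ with $|g_k|\le(1-\theta)Bw_k/2$ for all $k$. Let $L=\lceil4\log t/\log(1/\theta)\rceil$. For $0\le k<L$, define
$$t_k=t(w_k+1/L),\qquad a_k=\frac{Bw_k}{r\sqrt{t_k}}.$$
Then $\sum t_k\le3t$.

In case (a), split the sample into parts of sizes $\lceil4t_k\rceil$. In case (b), simulate independent observations of $D$ with noise variances $1/t_k$. This is possible because their weighted mean is sufficient and is at least as noisy as our observation. Lemma A.1 now gives independent multipliers for $(D,S)$ with budgets $t_k$. Here $S=s(D_1)$, with $s(z)=rz$ in case (a) and $s(z)=1$ in case (b).

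*Padding the noise.* Put
$$v(z)=s(z)\sum_{k<L}a_k^2z^{2k},\qquad \sigma^2=\frac{112B^2}{r^2t}.$$
We have $a_k^2\le B^2w_k/(r^2t)$ and $w_k=4w_{2k+1}$. Thus the $j$th coefficient of $v/\sigma^2$ lies in $[0,w_j/28]$. Also $\sum_{i=0}^jw_iw_{j-i}\le14w_j$. So for $i\ge1$, the $j$th coefficient of $(v/\sigma^2)^i$ is at most $2^{-i}w_j$. The binomial series then gives
$$\gamma(z):=\sqrt{\sigma^2-v(z)}=\sum_{j\ge0}\gamma_jz^j\quad(|z|\le1),\qquad |\gamma_j|\le2\sigma w_j.$$

*The recursion.* Draw one standard $p\times p$ matrix $H$. Start from $Y_L=0$, and for $k=L-1,\dots,0$ compute
$$Y_k=D_1Y_{k+1}+a_kS^{1/2}G_k+g_kI+\gamma_kH. \tag{6}$$
To obtain the first two terms, apply the $k$th multiplier to $Y_{k+1}/(ra_k)$ and multiply the result by $a_k$. The budget is respected if $\|Y_{k+1}\|\le Bw_k$. If a budget is exceeded or a multiplier fails, return zero.

Couple this procedure with the ideal recursion (6), in which $H,G_0,\dots,G_{L-1}$ are independent standard matrices and no budgets are imposed. Let $P=c_1t/L$, where $67\sqrt{c_1}/r=(1-\theta)/2$. Choose $c$ so that $p\le P$. This also ensures $4t_k\ge16p$, as Lemma A.1(a) requires.

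By (F1), all $L+1$ standard matrices have norm at most $3\sqrt P$, except with probability $2(L+1)e^{-P/2}$. On this event,
$$\|a_kS^{1/2}G_k+\gamma_kH\|\le\frac{67B}{r}\sqrt{\frac{PL}t}\,w_k=\frac{1-\theta}2Bw_k.$$
Since $\|D_1\|\le\theta$, backward induction gives $\|Y_k\|\le Bw_k$ for every $k$. The actual and ideal recursions therefore agree except with probability $CLe^{-ct/L}$.

*The output.* The ideal output is
$$Y_0=\sum_{k<L}D_1^k\big(g_kI+\gamma_kH+a_kS^{1/2}G_k\big).$$
Its mean is within $C\theta^L$ of $g(D)$ in operator norm. Its columns are independent Gaussian vectors with common covariance
$$v(D_1)+\Big(\sum_{k<L}\gamma_kD_1^k\Big)^2,$$
which is within $C\sigma^2\theta^L$ of $\sigma^2I$. By (F2), its distance from $g(D)+\sigma G$ is at most $C\theta^L(\sqrt p/\sigma+p)\le Ct^{-3}$. The total error is below $t^{-2}$ for large $t$. ∎

We now prove the theorem in four steps.

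1. Apply Lemma 2.1 with $\ell=3$, using $b=(1,0)$ for half of the pairs and $b=(1,1)/\sqrt2$ for the others. This gives samples from $\mathcal N(0,V_0)$ and $\mathcal N(0,V_{1/2})$, each of size at least $m/13$. They are independent of each other and of $\overline X_n$.

2. Apply Lemma A.2(a) to each sample, with $t=m/200$, $\rho_0=1/2$ and $g(z)=z/(1-z)$. In this case $g(D)=A$. Combining the two outputs by (5) gives $\Omega_n+\sigma_1G$, with $\sigma_1^2\asymp1/m$ known.

3. Put $D=(1+\kappa/2)I-\Omega_n$, so that $\|D\|\le1-\kappa/2$. Apply Lemma A.2(b) with $g(z)=\sqrt{1-z}$. This gives $\Xi+\sigma_2G$, where $\Xi=(\Omega_n-\kappa I/2)^{1/2}$ and $\sigma_2^2\asymp1/m$ is known.

4. Draw a standard $p\times N$ matrix $H$, with $N=\lfloor c_0m\rfloor$. For small $c_0$, (F1) gives $(2/\kappa)\|H\|^2\le\sigma_2^{-2}$ except with probability $2e^{-cm}$. Apply Lemma A.1(b) to $\sqrt{2/\kappa}\,H$, and multiply the result by $\sqrt{\kappa/2}$.

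The result is $\Xi H+\sqrt{\kappa/2}\,G$, whose columns are independent $\mathcal N(0,\Omega_n)$ vectors. Everything used is independent of $\overline X_n$. The errors add up to $O(m^{-2})$, which is at most $1/m$. ∎

### A.2. A least favorable family

For an integer $L\ge1$, let $\phi_L(\lambda)=(L+1)^{-2}|\sum_{h=0}^Le^{ih\lambda}|^2$. Its Fourier coefficients are nonnegative and sum to one. On $[-\pi,\pi]$,
$$1-\phi_L(\lambda)\ge c\min(1,L^2\lambda^2),\qquad \phi_L(\lambda)\le\frac{\pi^2}{L^2\lambda^2}. \tag{7}$$
For $|\lambda|\le\pi/(L+1)$, the first bound follows from $1-\cos h\lambda\ge2h^2\lambda^2/\pi^2$. The remaining claims follow from $\phi_L(\lambda)\le\{(L+1)\sin(\lambda/2)\}^{-2}$, which is at most $1/2$ when $|\lambda|\ge\pi/(L+1)$.

A procedure in dimension $p$ gives one in any smaller dimension: append standard white coordinates and discard them afterwards. For the second parts of Theorems 3.1 and 3.2 we may therefore assume
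$$\varepsilon\le1/2,\qquad m^{1+\varepsilon}\le p\le m^2 .$$

**The process.** Put $a=\lceil3/\varepsilon\rceil$, $a'=\min(a,M)$ and $\phi=\phi_{\lfloor M/a'\rfloor}^{a'}$. This is a trigonometric polynomial of degree at most $M$, with nonnegative coefficients $\widehat\phi_h$ that sum to one. Let
$$k=\lceil12/\varepsilon\rceil,\qquad \eta=\min\Big\{1-\kappa,\frac1{100\sqrt{k+1}}\Big\},\qquad u_j=j\eta/k\quad(0\le j\le k).$$
Let $\omega_0,\dots,\omega_k$ be the Lagrange weights for which
$$\sum_j\omega_jP(u_j)=P(1)\quad\text{for every polynomial }P\text{ of degree at most }k. \tag{8}$$

Put $q=\lfloor p/(2k+2)\rfloor$. Take a centered process with independent coordinates, arranged in three kinds of groups:

- *Main* groups $j=0,\dots,k$, each with $q$ coordinates of spectral density $1-u_j\phi$.
- *Auxiliary* groups $r=1,\dots,k$, each with $q$ standard white coordinates.
- One last group containing the remaining coordinates, also standard white.

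Let $J$ be the diagonal matrix that equals $\omega_j$ on main group $j$ and zero elsewhere. Then $\|J\|\le C$ and $\operatorname{tr}J=q$.

Multiply the process by $O'$, where $O$ is uniform on $SO(p)$. For each $O$ the resulting process belongs to $\mathcal P$. Write $\Omega_O$ for its matrix $\Omega_n$, and put $Q_O=\mathcal N(0,\Omega_O)$ and $J_O=O'JO$. We have $I/2\preceq\Omega_O\preceq I$. By (8),
$$\operatorname{tr}(J_O\Omega_O)=q\sum_h\widehat\phi_h\frac{|h|}n\in[0,p/m]. \tag{9}$$

**Reduction to low frequencies.** Consider the cyclic Gaussian sequence of length $4n+1$ with the same covariances at cyclic lags up to $M$, and zero covariance at other lags. It contains two independent copies of our sample. We allow the procedure to observe all of it.

Before rotation, its real Fourier coefficients are independent. They are indexed by $|i|\le2n$, and their variances are the spectral densities at $\lambda_i=2\pi i/(4n+1)$. Keep those with
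$$|i|\le d_0=\min\{2n,\lfloor m^{1+\varepsilon/2}\rfloor\},$$
and replace the others by independent standard variables.

If $M<a$, nothing is replaced. Otherwise (7) gives $\phi(\lambda_i)\le(Cm/|i|)^{2a}$. By (F2), the replacement changes the law of the data, for each $O$, by at most
$$\tfrac32\Big(p\sum_{|i|>d_0}\phi(\lambda_i)^2\Big)^{1/2}\le C\big(m^{3-(4a-1)\varepsilon/2}\big)^{1/2}\le1/m .$$

Put $d=2d_0+1$, so that $d/q\le Cm^{-\varepsilon/2}$. After increasing the error or risk by $1/m$, we may assume that the procedure observes only the $d\times p$ matrix
$$W=YO.$$
The columns of $Y$ are independent. They have law $\mathcal N(0,T_j)$ in main group $j$ and $\mathcal N(0,I)$ elsewhere, where
$$T_j=I-u_j(I-\Delta),\qquad \Delta=\operatorname{diag}\{1-\phi(\lambda_i)\}.$$
We have $0\preceq\Delta\preceq I$. By (7), the $l$th smallest eigenvalue of $\Delta$ is at least $c\min\{1,(l-1)^2/m^2\}$.

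Let $\overline J=E(J_O\mid W)$. For a nonzero matrix $A\succeq0$, define its effective rank by $e(A)=(\operatorname{tr}A)^2/\|A\|_F^2$.

**Lemma A.3.** *There is an event $\mathcal E$, determined by $W$, whose probability tends to one uniformly as $m\to\infty$. On $\mathcal E$, every nonzero $p\times p$ matrix $A\succeq0$ satisfies*
$$\operatorname{tr}(A\overline J)\ge\operatorname{tr}A\,\Big[c\min\Big\{1,\frac{e(A)^2}{m^2}\Big\}-\frac1m\Big] \tag{10}$$
*and, for all $t>0$,*
$$P\Big(|\operatorname{tr}A(J_O-\overline J)|>t\|A\|_F/\sqrt p\ \Big|\ W\Big)\le2e^{-ct^2}. \tag{11}$$

**Proof.** *Step 1: an exact expansion.* Let $K=WW'=YY'$. Let $K_j$ and $S_r$ be the contributions to $YY'$ of main group $j$ and auxiliary group $r$. Put
$$\Lambda_r=I-(q-d-1)S_r^{-1}.$$
Let $\psi$ be a smooth, compactly supported function of a symmetric matrix, with symmetric gradient $\nabla\psi$. Gaussian integration by parts in the columns of main group $j$ gives
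$$E\{\psi(K)K_j\}=qT_jE\psi(K)+2T_jE\{\nabla\psi(K)K_j\}.$$
Integration by parts against the density of $S_r$, which is proportional to $(\det S_r)^{(q-d-1)/2}e^{-\operatorname{tr}S_r/2}$, gives
$$2E\nabla\psi(K)=E\{\psi(K)\Lambda_r\}.$$
Each identity also holds conditionally on all the other groups. Hence, for any integrable matrix $B$ that depends only on $S_1,\dots,S_{r-1}$,
$$E\{\psi(K)BK_j\}=qE\{\psi(K)BT_j\}+E\{\psi(K)BT_j\Lambda_rK_j\}.$$
Start with $B=I$ and iterate for $r=1,\dots,k$, using a new auxiliary group each time. Since $\psi$ is arbitrary,
$$\frac{E(K_j\mid K)}q=\sum_{r=0}^{k-1}E(T_j\Lambda_1\cdots T_j\Lambda_rT_j\mid K)+\frac{E(T_j\Lambda_1\cdots T_j\Lambda_kK_j\mid K)}q. \tag{12}$$
The term with $r=0$ is $T_j$.

*Step 2: extrapolation.* The sum in (12) is a polynomial of degree at most $k$ in $u_j$, and its coefficients do not depend on $j$. Setting $u_j=1$ turns $T_j$ into $\Delta$. By (8),
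$$q^{-1}E(YJY'\mid K)=\Delta^{1/2}(I+\Theta_1)\Delta^{1/2}+\Theta_2. \tag{13}$$
Here $\Theta_1$ collects the terms with $1\le r<k$, and $\Theta_2$ collects the remainders. We may replace both by their symmetric parts.

By (F1), $\|\Lambda_r\|\le C\sqrt{d/q}$ except with probability $2e^{-d/2}$. By (F4), $E\|\Lambda_r\|_F^2\le Cd^2/q$. The Cauchy–Schwarz inequality on the exceptional event then gives $E\|\Lambda_r\|\le C\sqrt{d/q}$. Also $E\|K_j\|\le Cq$. By independence of the groups,
$$E\|\Theta_1\|\le Cm^{-\varepsilon/4},\qquad E\|\Theta_2\|\le C(d/q)^{k/2}\le Cm^{-3}.$$
Define
$$\mathcal E=\{\|\Theta_1\|\le1/2,\quad \|\Theta_2\|\le m^{-2},\quad (p/4)I\preceq K\preceq2pI\}.$$
Markov's inequality, together with (F1) applied to each group, gives $P(\mathcal E)\to1$.

*Step 3: the posterior mean.* Given $Y$, the matrix $K^{-1/2}W$ is uniform among matrices with orthonormal rows. It is therefore independent of $Y$, and
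$$W\overline JW'=E(YJY'\mid W)=E(YJY'\mid K).$$
The posterior law of $O$ is invariant under $O\mapsto OV$ whenever $V\in SO(p)$ and $WV=W$. So $\overline J$ preserves the row space of $W$ and is a scalar $\zeta$ on its orthogonal complement. Let $\Pi$ be the projection onto that complement. By (13),
$$\overline J=qW'K^{-1}\{\Delta^{1/2}(I+\Theta_1)\Delta^{1/2}+\Theta_2\}K^{-1}W+\zeta\Pi .$$
Since $\operatorname{tr}\overline J=q$, on $\mathcal E$ we have $\zeta(p-d)\ge q(1-8d/p)\ge q/2$. Consequently
$$\overline J\succeq J_0-4m^{-2}I,\qquad J_0=\frac q2W'K^{-1}\Delta K^{-1}W+\frac q{2p}\Pi.$$

The matrix $J_0$ is positive semidefinite. On the row space of $W$ it is orthogonally equivalent to $(q/2)K^{-1/2}\Delta K^{-1/2}$. As $K\preceq2pI$ and $q\asymp p$, the $l$th smallest eigenvalue of $J_0$ is at least $c\min\{1,(l-1)^2/m^2\}$.

Put $l=\lfloor e(A)/4\rfloor$. The trace of $A$ on the span of the lowest $l$ eigenvectors of $J_0$ is at most $\sqrt l\,\|A\|_F\le\operatorname{tr}A/2$. Therefore
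$$\operatorname{tr}(AJ_0)\ge c\operatorname{tr}A\,\min(1,l^2/m^2).$$
Since $l^2\ge e(A)^2/32-1$, this proves (10).

*Step 4: posterior concentration.* Let $\mathcal D$ be the linear map that multiplies the columns in main group $j$ by $T_j^{-1}-I$ and sends all other columns to zero. The norm $\|WO'\|_F$ does not depend on $O$. Hence the posterior density of $O$ is proportional to $e^{-H(O)}$, where
$$H(O)=\tfrac12\langle Y,\mathcal DY\rangle,\qquad Y=WO'.$$
Along a unit speed geodesic, $Y$ becomes $Ye^{tB}$, with $B$ antisymmetric and $\|B\|_F=1$. The second derivative of $H$ at zero is
$$\langle YB,\mathcal D(YB)\rangle+\langle YB^2,\mathcal DY\rangle .$$
We have $\|T_j^{-1}-I\|\le2\eta$ and $\|\mathcal DY\|\le2\eta\sqrt{k+1}\,\|Y\|$. The nuclear norm of $B^2$ is one. On $\mathcal E$, $\|Y\|^2=\|W\|^2\le2p$ for every $O$. The second derivative is thus at most $8\eta\sqrt{k+1}\,p\le0.08p$ in absolute value.

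It follows that $\mathrm{Ric}+\mathrm{Hess}\,H\ge p/8$. The function $O\mapsto\operatorname{tr}(AJ_O)$ has Lipschitz constant at most $2\|J\|\|A\|_F$. Now (F3) gives (11). ∎

The output of a procedure is conditionally independent of $O$ given $W$. We may therefore apply (11) to a matrix $A$ computed from that output.

### A.3. Proof of Theorem 3.1

Proposition 2.1 gives $N^*\ge c\nu$. Theorem 2.1 gives $N^*\ge cm$ when $p\le c_0m/\log m$.

*The bound $N^*\le Cm$.* Compare standard white noise with the process whose first coordinate instead has spectral density $1-\tau\phi_M$, where $\tau=(1-2\delta)/(6\sqrt m)$. The $n\times n$ Toeplitz matrix of $\phi_M$ has eigenvalues in $[0,1]$ and trace at most $m$. By (F2), the two laws of the data are within $3\tau\sqrt m=(1-2\delta)/2$ of each other, even if two independent copies are observed.

If a procedure has error at most $\delta$, the two laws $Q^{\otimes N}$ are then within $(1+2\delta)/2<1$. But the variances of their first coordinates differ by at least $\tau/2$. Chebyshev's inequality for the sum of squares shows that their distance is at least $1-C/(N\tau^2)$. Hence $N\le Cm$.

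*The bound $N^*\le C\nu$.* Use the family of Appendix A.2. By discarding replicates, we may assume $N\le m$. This loses nothing, since $C\nu<\lfloor m\rfloor$ for large $m$. Let $A=\sum_{i=1}^NZ_iZ_i'$.

Under $Q_O^{\otimes N}$, (F1) shows that the $N$ nonzero eigenvalues of $A$ lie in $[p/4,2p]$ with probability tending to one. In that case
$$\operatorname{tr}A\ge Np/4,\qquad e(A)\ge N/8,\qquad \|A\|_F\le2p\sqrt N. \tag{14}$$
By (9) and Chebyshev's inequality, with probability at least $1-C/t^2$ we also have
$$\operatorname{tr}(AJ_O)\le Np/m+t\sqrt{Np}. \tag{15}$$
For the actual procedure, (14) and (15) thus hold together with probability at least $1-\delta-C/t^2-o(1)$.

Fix a large constant $t$ and apply (11). With positive probability, $\mathcal E$, (14) and (15) all hold, and
$$\operatorname{tr}(A\overline J)\le\operatorname{tr}(AJ_O)+2t\sqrt{Np}.$$
Comparison with (10) gives
$$\min\{1,N^2/m^2\}\le C\{m^{-1}+(Np)^{-1/2}\}.$$
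Since $N\le m$, either $N^2\le Cm$ or $N^5\le Cm^4/p$. ∎

### A.4. Proof of Theorem 3.2

*Upper bounds.* Take $\widehat Q$ to be the empirical distribution of the replicates. Theorem 2.1 gives risk at most $1/(4N)+1/m\le C/m$. Proposition 2.1 gives risk at most $1/(4N)+CpN^4/m^4$, and the second term is absent if $N\le\sqrt m/7$. Choosing $N=\lfloor\nu/7\rfloor$ gives $R^*\le C/\nu$.

*The bound $R^*\ge c/m$.* Use the two processes at the start of Appendix A.3. Their data laws are within $1/2$ in total variation, while their values of $Q\{y:|y_1|\le1\}$ differ by at least $c/\sqrt m$. Le Cam's two point bound gives the claim.

*The bound for $p\ge m^{1+\varepsilon}$.* Use the family of Appendix A.2. Let $\widehat Q$ be a bootstrap based on $W$, with risk at most $r^2$ for every $O$. We may assume that $r^2\ge1/m$ and that $r$ is smaller than a suitable constant. Integrating over level sets shows that every measurable $h$ with $|h|\le1$ satisfies
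$$E\big\{(\widehat Qh-Q_Oh)^2\mid O\big\}\le4r^2. \tag{16}$$
The function $h$ may depend on $O$.

Put $\mathcal S=\{y:p/4\le|y|^2\le2p\}$ and $L=C_1\sqrt{\log m}$. Define
$$f_O(y)=\frac{y'J_Oy-\operatorname{tr}(J_O\Omega_O)}{\sqrt p},\qquad \overline f(y)=E\{f_O(y)\mid W\}.$$
By (9), the trace does not depend on $O$. For large $C_1$, Bernstein's inequality gives
$$Q_O(\mathcal S^c)\le1/m,\qquad Q_O\big(|f_O|\,1_{|f_O|>L}\big)\le1/m.$$
Likewise, (11) with $A=yy'$ gives, on $\mathcal E$ and for $y\in\mathcal S$,
$$E\big\{|f_O(y)-\overline f(y)|\,1_{|f_O(y)-\overline f(y)|>L}\mid W\big\}\le1/m. \tag{17}$$
Define
$$\mathcal G=\{y\in\mathcal S:|\overline f(y)|\le2L\},\qquad A=\int_{\mathcal G}yy'\,d\widehat Q(y).$$
We bound the three quantities that enter (10).

First, if $y\notin\mathcal G$, then $y\notin\mathcal S$, or $|f_O(y)|>L$, or $y\in\mathcal S$ and $|f_O(y)-\overline f(y)|>L$. The preceding bounds give
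$$E\{1_{\mathcal E}\widehat Q(\mathcal G^c)\}\le Cr. \tag{18}$$

Second, let $h_O$ be $f_O$ truncated at $\pm3L$. Since $Q_Of_O=0$, we have $|Q_Oh_O|\le1/m$. So (16) gives $E|\widehat Qh_O|\le CLr$. By (17), on $\mathcal E$ and for $y\in\mathcal G$, the conditional mean of $h_O(y)$ given $W$ is within $1/m$ of $\overline f(y)$. Conditioning on $(W,\widehat Q)$ and using (18), we obtain
$$E\Big\{1_{\mathcal E}\Big|\int_{\mathcal G}\overline f\,d\widehat Q\Big|\Big\}\le CLr. \tag{19}$$

Third, let $\xi\sim\mathcal N(0,I/p)$ be independent of everything else, and put $h_\xi(y)=\cos(\xi'y)$. A direct calculation gives
$$\operatorname{Var}_\xi(\widehat Qh_\xi)=\iint e^{-(|y|^2+|z|^2)/(2p)}\{\cosh(y'z/p)-1\}\,d\widehat Q(y)\,d\widehat Q(z)\ge\frac{\|A\|_F^2}{2e^2p^2}.$$
Also $Q_Oh_\xi=\exp(-\xi'\Omega_O\xi/2)$ has variance at most $1/(2p)$ in $\xi$. By (16),
$$E\|A\|_F^2\le Cp^2(r^2+1/p)\le Cp^2r^2. \tag{20}$$

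Apply Markov's inequality to (18)–(20), and use (9). With positive probability, $\mathcal E$ holds and
$$\operatorname{tr}A\ge p/8,\qquad e(A)\ge c/r^2,\qquad \operatorname{tr}(A\overline J)\le p/m+CLr\sqrt p .$$
Now (10) yields
$$\min\{1,r^{-4}m^{-2}\}\le C\{m^{-1}+Lr/\sqrt p\}.$$
Since $r^2\ge1/m$, it follows that $r^2\ge cm^{-1/2}$ or $r^2\ge c\{p/(m^4\log m)\}^{1/5}$. The additional risk $1/m$ from the reduction in Appendix A.2 is of smaller order than both bounds. ∎
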